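# The Exact Step-size Limit of Momentum under Cyclic Participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** On quadratic clients that differ by a linear term, momentum under cyclic participation forgets its initialization at every step-size that is stable without heterogeneity. We ask which step-sizes keep this property for general $L$-smooth, $\mu$-strongly convex clients. For a cycle of $p\ge2$ rounds, we prove that a step-size $\eta$ does so for every momentum factor if and only if
$$\eta<\min\Big\{\frac2L,\ \frac{2\sin(\pi/p)}{L-\mu}\Big\}.$$
For a fixed momentum factor and arbitrary conditioning, we find the threshold in closed form on long cycles and show that it is asymptotic to $8/(pL)$ on short ones. Beyond it, several attracting limit cycles can coexist, even when the clients differ only by arbitrarily small linear terms.

## I. Introduction

Federated methods such as FedAvgM [3] and FedCM [4] add heavy-ball momentum [2] to training in which only some clients are active at each round. Zaccone, Karimireddy and Masone [1] study both methods on the alternating objectives $\frac\mu2\theta^2\pm G\theta$. They split the iterates into a *zero-input response*, which carries the initialization, and a *zero-state response*, which carries the heterogeneity. The first vanishes whenever $\eta\mu<2(1+\beta)/(1-\beta)$, where $\beta$ is the momentum factor. The second tends to a limit cycle, whose size determines the final error.

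In this picture, heterogeneity affects accuracy and leaves stability untouched. The splitting relies on linearity, but its conclusion makes sense for any clients: all runs approach one limit cycle. Without momentum this holds for every $\eta<2/L$, since each round is a contraction. With momentum, that argument is unavailable.

We therefore ask: *for which step-sizes does momentum forget its initialization under cyclic participation?*

The answer depends on the length of the cycle and is independent of the size of the heterogeneity.

**Contributions.**

- For every period $p\ge2$ and every condition number, we characterize the step-sizes that are safe for all momentum factors.
- For a fixed momentum factor, we determine the analogue of the bound $2/L$, exactly on long cycles and to first order on short ones. Its supremum over the momentum factor is exactly $\max\{2,8/p\}/L$.
- We show that these thresholds cannot be raised even for clients $f+\langle b_t,\cdot\rangle$ with $\|b_t\|\le G$, however small $G>0$ is.

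## II. Related Works

For a single objective ($p=1$), heavy ball converges when $\eta<2/L$ in our normalization [5], and can cycle for larger steps [6], [7]. Pasechnyuk-Vilensky and Takáč [8, Thm. 3.3] give a frequency condition for convergence and another for rotating orbits. Hernanz [9] shows that the best rate is asymptotically $1-8\mu/L$. Our constant $8/p$ reduces to his at $p=1$.

For changing objectives, the circle criterion (see [12]) applies in any order. It certifies only $\eta L<2(1-\beta)/(1+\beta)$ as $\mu\to0$, which vanishes as $\beta\to1$. Analyses of shuffling with momentum [11] give sufficient step-size conditions. Banman et al. [10] show that periodic covariate shift can make momentum diverge on least squares through parametric resonance. We know of no sharp threshold for general clients at a finite period $p\ge2$.

Our tools come from this literature and from control theory. Stability of a nonlinear feedback loop need not imply that its forced trajectories merge [13]. Multipliers whose delay equals the period are due to Altshuller [14], and were applied to periodically forced systems in [15]. We use them with the exponential weighting of [6]. Our polygonal objectives adapt [7], and we use an extra coordinate to start from rest, as in [8]. The new steps are a choice of multiplier that meets the counterexamples exactly, and a reduction of those counterexamples to linear heterogeneity.

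## III. The Effect of Heterogeneity on the Stability of Momentum

We compare two plane figures: an ellipse determined by the momentum factor and a disc determined by the curvature bounds. The period selects the points of the ellipse that matter.

### A. Preliminaries

*Setting.* As in the theorems of [1], clients take one full-batch local step. FedAvgM and FedCM then both reduce to
$$\theta^{t+1}=\theta^t-\eta(1-\beta)\nabla f_t(\theta^t)+\beta(\theta^t-\theta^{t-1}),\tag{1}$$
where $\eta>0$, $\beta\in[0,1)$, and $f_t:\mathbb R^d\to\mathbb R$ is the average objective of the clients active at round $t$. A run starts *from rest* if $\theta^{-1}=\theta^0$.

*Notation.* We identify $\mathbb R^2$ with $\mathbb C$ and set
$$r=\frac{1-\beta}{1+\beta},\qquad m=\frac{\eta(L+\mu)}2,\qquad\Delta=\frac{\eta(L-\mu)}2,\qquad\ell=\frac{\eta L}2.$$
For a frequency $\phi\in[0,\pi]$ we write $y=\sin^2(\phi/2)$, and $y_\star$ is its value at $\phi=\pi/p$.

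*The ellipse and the disc.* The sequence $\theta^t=\zeta^t$ solves (1) exactly when $\eta\nabla f_t(\theta^t)=W(\zeta)\theta^t$, where
$$W(\zeta)=\frac{1+\beta-\zeta-\beta/\zeta}{1-\beta},\qquad w(\phi):=W(e^{i\phi})=\frac{2y}r-i\sin\phi.\tag{2}$$
Define real functions $A,B$ of $\phi$ by $A+iB=(\eta L-w)(\bar w-\eta\mu)$. Explicitly,
$$A=\Delta^2-\sin^2\phi-(2y/r-m)^2,\qquad B=2\Delta\sin\phi.\tag{3}$$
Thus $A\ge0$ means that $w$ lies in the closed disc with diameter $[\eta\mu,\eta L]$. At $\mu=0$ these functions become
$$A_0=\frac{4y}{r^2}\big(\ell r-Q(y)\big),\qquad B_0=2\ell\sin\phi,\qquad Q(y):=r^2+(1-r^2)y.\tag{4}$$
The disc grows as $\mu$ decreases, and $A(0)=-\eta^2\mu L<0$. Hence
$$A(\phi)\ge0\quad\Longrightarrow\quad 0<y\le Q(y)\le\ell r.\tag{5}$$

### B. Assumptions

**Assumption III.1 (Curvature).** Each $f_t$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, with $0<\mu<L$.

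**Assumption III.2 (Cyclic Participation).** $f_{t+p}=f_t$ for all $t$.

Let $\mathcal C_p(\mu,L)$ be the class of such instances, in all dimensions. We say that momentum *forgets* on this class if, on each instance, the distance between any two trajectories of (1) tends to zero. No bound on heterogeneity is assumed.

### C. Learning Problem Construction

In our hard instances, the objective rotates together with the iterate and keeps pushing it forward. An objective with $N$-fold symmetry repeats after $1/N$ of a turn, so the iterate can take $N$ participation cycles to go around once.

**Lemma III.3 (Hard instances).**

*(a) If $A(\pi/p)\ge0$, momentum fails to forget on a quadratic instance of $\mathcal C_p(\mu,L)$ in $\mathbb R^2$. If $A(\pi/p)>0$, it diverges exponentially on such an instance.*

*(b) Suppose that $A>B\cot(\pi/N)$ at $\phi=2\pi/(Np)$, for some integer $N\ge2$. Then for every $G>0$ there is an instance of $\mathcal C_p(\mu,L)$ in $\mathbb R^3$ of the form*
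$$f_t=f+\langle b_t,\cdot\rangle,\qquad\textstyle\sum_{t=0}^{p-1}b_t=0,\qquad\|b_t\|\le G,$$
*with two periodic trajectories, of least periods $p$ and $Np$. Each attracts the runs from rest for a nonempty open set of initial points.*

*Proof sketch.* For (a) we rotate a quadratic by $\pi/p$ per round. For (b) we rotate a smoothed polygonal cone. We then place its $p$ rotated copies far apart inside one function $f$, and choose linear terms that carry the iterate to the right copy at each round. The full proof is in Appendix B.1. ∎

Near both cycles in (b), the Hessian is the same multiple of the identity. Linearizing along either one gives the stable system of [1], so a local analysis cannot detect the second cycle.

In the other direction, we compare each round with the previous visit of the same clients.

**Lemma III.4 (Certificate).** *Suppose that $\eta\mu<2/r$ and that, for some $h\in[0,1)$,*
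$$A(\phi)\,(1-h\cos p\phi)<h\,B(\phi)\sin p\phi\qquad\text{for all }\phi\in[0,\pi].\tag{6}$$
*Then every instance of $\mathcal C_p(\mu,L)$ has a unique $p$-periodic trajectory $\bar\theta$, and every trajectory satisfies*
$$\|\theta^t-\bar\theta^t\|\le C\rho^t\big(\|\theta^0-\bar\theta^0\|+\|\theta^{-1}-\bar\theta^{-1}\|\big),$$
*where $C$ and $\rho<1$ depend only on $p,\eta,\beta,\mu,L$.*

*Proof sketch.* At multiples of $2\pi/p$, condition (6) makes the equation for $\bar\theta$ a contraction. After subtracting $\bar\theta$, the clients share a minimizer. Convexity between rounds $t$ and $t-p$ then gives a nonnegative sum, whose quadratic part is negative definite by (6). The full proof is in Appendix B.2. ∎

### D. Forgetting under Every Momentum Factor

**Theorem III.5.** *Let $p\ge2$ and $0<\mu<L$. Momentum forgets on $\mathcal C_p(\mu,L)$ for every $\beta\in[0,1)$ if and only if*
$$\eta<\min\Big\{\frac2L,\ \frac{2\sin(\pi/p)}{L-\mu}\Big\}.$$
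*In that case the conclusion of Lemma III.4 holds. If $\eta>2\sin(\pi/p)/(L-\mu)$, then for some $\beta$ both the divergence of Lemma III.3(a) and the coexisting cycles of Lemma III.3(b) occur.*

*Proof sketch.* Changing $\beta$ slides $w(\pi/p)$ horizontally, at distance $\sin(\pi/p)$ from the real axis. This point can reach the disc exactly when $\Delta\ge\sin(\pi/p)$. Below the threshold the ellipse may still cross the disc, but only at frequencies under $\pi/p$. Lemma A.2 then constructs an $h$ satisfying (6). The full proof is in Appendix B.3. ∎

Under full participation, any step-size that is safe without momentum remains safe with it [5]. Theorem III.5 shows that this survives for two groups of clients. On ill-conditioned problems it fails from three groups on, and the safe range shrinks to about $2\pi/(pL)$.

### E. Forgetting under a Fixed Momentum Factor

Let $\eta^*(p,\beta)$ be the supremum of the step-sizes with which momentum forgets on $\mathcal C_p(\mu,L)$ for every $\mu\in(0,L)$. Every smaller step-size has the same property, since reducing $\eta$ amounts to scaling down the objectives.

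**Theorem III.6.** *Let $p\ge1$ and $\beta\in[0,1)$.*

*(i) If $pr\ge4/3$, then*
$$\eta^*(p,\beta)=\frac2L\cdot\frac{1-2\beta\cos(\pi/p)+\beta^2}{1-\beta^2}.$$

*(ii) If $pr\le4/3$, then, with an absolute implied constant,*
$$\eta^*(p,\beta)=\frac8{pL}\big(1+\mathcal O(pr)\big).$$
*In this range we also have $2\sin(\pi/p)\le L\eta^*\le8.1/p$ for $p\ge2$.*

*(iii) For every $p$, $\ \sup_\beta L\eta^*(p,\beta)=\max\{2,8/p\}$.*

*Proof sketch.* The value in (i) is the step-size at which $w(\pi/p)$ enters the disc with $\mu=0$. Lemma A.2 gives a certificate all the way up to it. For the upper bounds in (ii) and (iii), each $N$ in Lemma III.3(b) rules out an interval of momentum factors, and consecutive intervals overlap. The full proof is in Appendix B.4. ∎

*Long cycles.* The product $pr$ compares the period with the memory of the momentum term. When it is at least $4/3$, quadratics are the worst case. Below $\eta^*$, every instance has one globally attracting cycle. Above it, some quadratic instance diverges.

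*Short cycles.* When $pr$ is small, our hard instances are not quadratic, and their second cycle lasts about $\pi/\sqrt{2pr}$ participation cycles. For the two-client model $f\pm\langle b,\cdot\rangle$, the threshold tends to $4/L$ as $\beta\to1$. It tends to $8/L$ for identical clients, and to infinity if $f$ is restricted to be quadratic.

*The gain from momentum.* For fixed $\eta$ and $\beta$, the contraction factor on $\frac\mu2\theta^2$ is $1-\eta\mu+\mathcal O(\mu^2)$. By (iii), a safe tuning chosen independently of $\mu$ forgets at most $\max\{1,4/p\}$ times faster than tuned gradient descent as $\mu\to0$. From four groups on, there is no gain.

## IV. Numerical Results

Table I evaluates our formulas at $\beta=0.9$; it involves no simulation. The upper bound for $p=10$ comes from Lemma III.3(b) with $N=3$. The pair $p=10$, $\beta=0.9$ is the one used in the experiments of [1]. There, the quadratic stability limit exceeds the general one by a factor above 50.

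**Table I.** Threshold on $\eta L$ for $\beta=0.9$.

| Clients | Threshold |
|---|---|
| One quadratic plus linear terms, any $p$ | $38$ |
| General, $p=2$ | between $2$ and $4$ |
| General, $p=10$ | between $0.618$ and $0.731$ |
| General, $p=30$ | $0.209$ |
| General, $p=100$ | $0.115$ |
| General, $p\to\infty$ | $0.105$ |

## V. Conclusions

Beyond quadratics, cyclic participation changes the stability of momentum as well as its accuracy. Neither a small gradient dissimilarity nor identical Hessians restore the step-sizes available under full participation. The threshold over all momentum factors is now exact. For a fixed factor with $pr<4/3$, we have only asymptotics and two-sided bounds. One-dimensional instances and multiple local steps also remain open.

## Appendix: Deferred Proofs

### A. Auxiliary Lemmas

We use the expansion $x\cot x=1-\sum_{n\ge1}c_nx^{2n}$ for $|x|<\pi$, in which all $c_n>0$, $c_1=1/3$ and $c_2=1/45$. It shows that $x\cot x$ is concave in $x^2$, so on $(0,\pi/2]$
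$$1-4x^2/\pi^2\le x\cot x\le1-x^2/3-x^4/45.\tag{7}$$
Since $\tan x=\cot x-2\cot2x$, it also gives
$$\tan x=\sum_{n\ge1}(4^n-1)c_nx^{2n-1}\ge3(1/x-\cot x).$$
By logarithmic differentiation, $x^3\cos x/\sin^3x$ is therefore nonincreasing on $(0,\pi/2)$.

**Lemma A.1.** *Define $V$ by $\cot(\phi/2)\sin p\phi=\frac p{y_\star}(y_\star-y)V(y)$. Then $V\ge1$ for $\phi\le\pi/p$, and*
$$|V|\le\tfrac19+\tfrac89\sin^2(p\phi/2)\qquad\text{for }\pi/p<\phi\le\pi.$$

*Proof.* The function $\cot(\phi/2)\sin p\phi$ is a polynomial of degree $p$ in $y$. It equals $2p$ at $y=0$ and vanishes at $\phi=k\pi/p$ for $k=1,\dots,p$. Hence
$$V(y)=2\prod_{k=2}^p\Big(1-\frac y{\sin^2(k\pi/2p)}\Big).$$
For $p=1$ we have $V=2$ and are done. For $p\ge2$, $V$ decreases on $[0,y_\star]$, and differentiating its definition at $\phi=\pi/p$ gives $V(y_\star)=1$. This proves the first claim.

For the second, $V$ vanishes at $\phi=\pi$, so let $a=\phi/2\in(a_0,\pi/2)$ with $a_0=\pi/(2p)$. The monotonicity above gives
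$$\frac{y-y_\star}{y_\star}=\sin^2a\int_{a_0}^a\frac{2\cos x}{\sin^3x}\,dx\ \ge\ a^3\cot a\int_{a_0}^a\frac{2\,dx}{x^3}=a\cot a\,\Big(\frac{a^2}{a_0^2}-1\Big).$$
Write $p\phi=\pi+s$ and $c=|\cos(s/2)|=|\sin(p\phi/2)|$. Then
$$|V|\le\frac{|\sin s|}s\,q(s)\le c\,q(s),\qquad q(s):=\frac{2\pi^2}{(\pi+s)(2\pi+s)}.$$
On $[0,\pi/2]$, $q$ is convex, $c$ is concave, and $q\le c$ at both endpoints. So $cq\le c^2\le\frac19+\frac89c^2$ there. For $s\ge\pi/2$, we have $cq\le\frac8{15}c\le\frac{2\sqrt8}9c\le\frac19+\frac89c^2$. ∎

**Lemma A.2.** *Suppose that $A<0$ on $[\pi/p,\pi]$. If $A<0$ on all of $[0,\pi]$, then (6) holds with $h=0$. Otherwise $r<1$, and $A\ge0$ exactly for $y$ in an interval $[y_-,y_+]\subset(0,y_\star)$. In that case, (6) holds for some $h\in(0,1)$ under either of the following conditions:*

*(a) $\Lambda:=\dfrac{p\Delta r^2}{(1-r^2)y_\star}\ge\dfrac94$;*

*(b) $A<\vartheta B\cot(p\phi/2)$ wherever $A>0$, where $\vartheta:=1-y_+/(9y_\star)>8/9$.*

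*Proof.* The first case is immediate. In the second, $A$ is a polynomial of degree at most two in $y$, negative at $0$ and on $[y_\star,1]$ but not everywhere in between. So $r<1$ and $A=4(r^{-2}-1)(y-y_-)(y_+-y)$, with roots as stated. Since $B=4\Delta y\cot(\phi/2)$, wherever $A\ne0$ we have
$$X:=\frac{B\sin p\phi}A=\Lambda\cdot\frac y{y-y_-}\cdot\frac{y_\star-y}{y_+-y}\cdot V(y).\tag{8}$$
Set
$$\Lambda_\star=\frac{\Lambda y_\star}{y_\star-y_-}\ge\Lambda,\qquad\frac1h=\max\Big\{1+\frac{\Lambda_\star}9,\ \Lambda_\star-1\Big\}.$$
Where $A\ne0$, condition (6) reads $A\,(1/h-\cos p\phi-X)<0$. We check three ranges, using that $y/(y-y_-)$ decreases for $y>y_-$.

*Case $\phi\le\pi/p$ and $A\le0$.* Here $B\sin p\phi\ge0$, with strict inequality if $A=0$. So (6) holds.

*Case $\phi>\pi/p$.* Here $A<0$, and the third factor in (8) lies in $(0,1)$. With $\sigma=\sin^2(p\phi/2)$, Lemma A.1 gives
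$$\cos p\phi+X<1-2\sigma+\Lambda_\star\big(\tfrac19+\tfrac89\sigma\big)\le1/h.$$
The last step evaluates an affine function at $\sigma=0$ and $\sigma=1$.

*Case $A>0$.* We need $\cos p\phi+X>1/h$. By (8) and Lemma A.1, $X\ge\Lambda_\star y_\star/y_+>\Lambda_\star$. So $\cos p\phi+X>\Lambda_\star-1$, which equals $1/h$ under (a). The same estimate gives $\Lambda_\star/9\le(1-\vartheta)X$. Hence, under (b), we also have
$$\cos p\phi+X-1-\frac{\Lambda_\star}9\ \ge\ (1-\cos p\phi)\Big(\frac{\vartheta B\cot(p\phi/2)}A-1\Big)>0.\qquad∎$$

### B. Proofs of Main Theorems

We use the standard fact that (1) on $\frac\lambda2\|\theta\|^2$ is exponentially stable when $0<\eta\lambda<2/r$ (see [1]).

#### B.1. Proof of Lemma III.3

**Part (a).** Let $\zeta=\varrho e^{i\pi/p}$. Take $\varrho=1$ if $A(\pi/p)=0$, and $\varrho>1$ close to $1$ if $A(\pi/p)>0$. Then $W(\zeta)=m+\Delta c$ for some $c\in\mathbb C$ with $|c|\le1$. The quadratics
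$$f_t(x)=\frac1{2\eta}\Big(m|x|^2+\Delta\operatorname{Re}\big(c\,e^{2\pi it/p}\,\bar x^2\big)\Big)$$
have period $p$ and curvatures $(m\pm\Delta|c|)/\eta\in[\mu,L]$. They satisfy $\eta\nabla f_t(\zeta^t)=(m+\Delta c)\zeta^t$. So both $0$ and $\zeta^t$ are trajectories.

**Part (b).** We build the instance in three steps.

*Step 1: clients with a shared minimizer.* Let $\phi=2\pi/(Np)$, $\omega=e^{i\phi}$ and $w=w(\phi)$. Since $B\ge0$, the hypothesis says
$$\Big|\arg\frac{\eta L-w}{w-\eta\mu}\Big|<\frac\pi N.$$
Choose $\mu<\mu'<L'<L$ for which this remains true. Then $w$ lies in the open disc with diameter $[\eta\mu',\eta L']$, so $\eta\mu'<\operatorname{Re}w\le2/r$.

Put $u=w/\eta-\mu'$ and $z=1-u/(L'-\mu')$. Then $|\arg(z/u)|<\pi/N$. The convex function
$$\Phi(x)=\max\Big\{0,\ \max_{0\le k<N}\langle\omega^{pk}u,x\rangle-\tfrac12\langle u,z\rangle\Big\}$$
therefore vanishes near $0$ and has gradient $u$ near $z$. Consider its Moreau envelope
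$$E(x)=\min_{x'}\Big\{\Phi(x')+\frac{L'-\mu'}2|x-x'|^2\Big\}.$$
It is convex, $(L'-\mu')$-smooth, $|u|$-Lipschitz and invariant under multiplication by $\omega^p$. It vanishes near $0$ and has gradient $u$ near $z+u/(L'-\mu')=1$.

Let $E_t(x)=E(\omega^{-t}x)$. The objectives $\frac{\mu'}2|x|^2+E_t(x)$ have period $p$, and their gradient at $\omega^t$ is $w\omega^t/\eta$. By (2), both $0$ and $\omega^t$ are trajectories.

*Step 2: linear heterogeneity.* For $p=1$ there is nothing to do. For $p\ge2$, take a smooth $\chi:\mathbb C\to[0,1]$ that equals $1$ near $0$ and is supported in $|x|<1/p$. For large $R$, define
$$a_t=Re^{2\pi it/p},\qquad b_t=\big(w(2\pi/p)/\eta-\mu'\big)a_t,$$
$$f(x)=\frac{\mu'}2|x|^2+\sum_{t=0}^{p-1}\chi\Big(\frac{x-a_t}R\Big)E_t(x-a_t).$$
The summands have disjoint supports, on which $E_t=\mathcal O(R)$ and $\nabla E_t=\mathcal O(1)$. So $\nabla f$ is Lipschitz, and almost everywhere the eigenvalues of $\nabla^2f$ lie within $\mathcal O(1/R)$ of $[\mu',L']$. Fix $R$ so large that they lie in a compact subinterval of $(\mu,L)$ and that $\chi(x/R)=1$ for $|x|\le2$.

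The $b_t$ sum to zero. For $|x|<2$, the gradient of $f+\langle b_t,\cdot\rangle$ at $a_t+x$ is
$$w(2\pi/p)\,a_t/\eta+\mu'x+\nabla E_t(x).$$
By (2) and Step 1, $a_t$ and $a_t+\omega^t$ are trajectories. Their least periods are $p$ and $Np$. Near both, the Hessian is $\mu'I$, so both are locally attracting.

*Step 3: starting from rest.* Let $s_t$ solve (1) on $\frac{\mu'}2\xi^2$ with $s_{-1}=s_0=1$. Then $s_t\to0$, and $s_t$ is a polynomial of degree $t$ in $\mu'$. By avoiding countably many values of $\mu'$ in Step 1, we may assume that $s_t\ne\pm1$ for all $t\ge1$. So $\pm1$ have distance at least some $\varepsilon>0$ from $\{s_t:t\ge1\}\cup\{0\}$.

Call the two cycles $x_t^+$ and $x_t^-$, and define $c_\pm$ by $-\eta(1-\beta)c_\pm=\beta(x_0^\pm-x_{-1}^\pm)$. Let $\chi_1$ be a smooth function on $\mathbb R^3$ that equals $1$ near $0$ and is supported in the ball of radius $\varepsilon/2$. Replace $f$ by
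$$f(x)+\frac{\mu'}2\xi^2+\sum_\pm\langle c_\pm,x\rangle\,\chi_1\Big(\frac{(x,\ \xi\mp R')}{R'}\Big).$$
The last sum has Hessian $\mathcal O(1/R')$, so for large $R'$ the curvature stays in $[\mu,L]$.

Start from rest at $(x_0^\pm,\pm R')$. At round $0$, the extra gradient $c_\pm$ supplies exactly the missing momentum. Afterwards $\xi=\pm R's_t$ stays outside both supports. The run is therefore $(x_t^\pm,\pm R's_t)$, which converges to the corresponding cycle. By continuity and local attraction, so do the runs from nearby initial points.

Finally, replacing each $f_t$ by $\tau^2f_t(\cdot/\tau)$ preserves the curvature and multiplies all trajectories and all $b_t$ by $\tau$. A small $\tau>0$ gives $\|b_t\|\le G$. ∎

#### B.2. Proof of Lemma III.4

*The periodic trajectory.* Equation (1) reads $(\mathcal W\theta)^t=\eta\nabla f_t(\theta^t)$, where
$$(\mathcal W\theta)^t=\frac{(1+\beta)\theta^t-\theta^{t+1}-\beta\theta^{t-1}}{1-\beta}.$$
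On $p$-periodic sequences, $\mathcal W$ is circulant with eigenvalues $W(e^{2\pi ik/p})$. At these frequencies, (6) and conjugate symmetry give $|W-m|>\Delta$. Each map $x\mapsto\eta\nabla f_t(x)-mx$ is $\Delta$-Lipschitz. So
$$\theta\mapsto(\mathcal W-m)^{-1}\big(\eta\nabla f_t(\theta^t)-m\theta^t\big)_t$$
is a contraction. Its fixed point is the unique $p$-periodic trajectory $\bar\theta$.

*A nonnegative sum.* Let $x_t=\theta^t-\bar\theta^t$ and
$$F_t(x)=\eta\Big(f_t(\bar\theta^t+x)-f_t(\bar\theta^t)-\langle\nabla f_t(\bar\theta^t),x\rangle-\frac\mu2\|x\|^2\Big).$$
These functions are convex, $2\Delta$-smooth and $p$-periodic in $t$, with minimum $F_t(0)=0$. For $t\ge0$ put
$$u_t=\nabla F_t(x_t),\qquad z_t=x_t-\frac{u_t}{2\Delta},\qquad\psi_t=F_t(x_t)-\frac{\|u_t\|^2}{4\Delta}\ge0,$$
and put $z_t=0$, $\psi_t=0$ for $t<0$. Every convex $2\Delta$-smooth function satisfies
$$F(a)-F(b)\le\langle\nabla F(a),a-b\rangle-\tfrac1{4\Delta}\|\nabla F(a)-\nabla F(b)\|^2.$$
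Apply this to $F_t$ with $a=x_t$ and $b=0$, and also with $b=x_{t-p}$ when $t\ge p$. We obtain $\psi_t\le\langle u_t,z_t\rangle$ and $\psi_t-\psi_{t-p}\le\langle u_t,z_t-z_{t-p}\rangle$. Combine these with weights $1-h$ and $h$. Whenever $\rho^{2p}\ge h$,
$$\sum_{t=0}^T\rho^{-2t}\langle u_t,z_t-hz_{t-p}\rangle\ \ge\ \sum_{t=0}^T\rho^{-2t}(\psi_t-h\psi_{t-p})\ \ge\ 0.\tag{9}$$

*Decay.* We have $(\mathcal Wx)_t=\eta\mu x_t+u_t$, and this linear system is stable because $\eta\mu<2/r$. Let $D=\|x_0\|+\|x_{-1}\|$. Then $x$ is the sum of a zero-input response, bounded by $CD\rho_0^t$ for some $\rho_0<1$, and the causal response to $u$. The latter has transfer function $K=1/(W-\eta\mu)$, and we may take $\rho_0$ larger than the moduli of its poles.

On the unit circle, $K-\frac1{2\Delta}=\frac{A+iB}{2\Delta|w-\eta\mu|^2}$. So (6) states that
$$\operatorname{Re}\Big[(1-h\zeta^{-p})\Big(K(\zeta)-\frac1{2\Delta}\Big)\Big]<0\qquad\text{for }|\zeta|=1.$$
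By compactness, this real part is at most some $-\varepsilon<0$ on a circle $|\zeta|=\rho$ with $\max\{\rho_0,h^{1/(2p)}\}<\rho<1$.

Let $U^2=\sum_{t=0}^T\rho^{-2t}\|u_t\|^2$. By causality, truncating $u$ after time $T$ leaves the left side of (9) unchanged. Parseval's identity bounds its part that is quadratic in $u$ by $-\varepsilon U^2$. Cauchy–Schwarz bounds the zero-input part by $CDU$. Thus $U\le CD/\varepsilon$ for every $T$. Hence $\|u_t\|=\mathcal O(D\rho^t)$, and since $\rho>\rho_0$, also $\|x_t\|=\mathcal O(D\rho^t)$. ∎

#### B.3. Proof of Theorem III.5

*Sufficiency.* The hypothesis is $\ell<1$ and $\Delta<\sin(\pi/p)$. In particular, $\eta\mu<2\le2/r$.

On $[\pi/p,\pi/2]$ we have $\sin\phi>\Delta$, so $A<0$ by (3). On $[\pi/2,\pi]$ we have $Q(y)\ge(1+r^2)/2\ge r>\ell r$, so $A<0$ by (5). Thus Lemma A.2 applies, and it remains to check its condition (b).

Let $\phi=s\pi/p$ with $0<s<1$. Concavity gives $\sin\phi\ge s\sin(\pi/p)\ge s\Delta$. By (3) and (7),
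$$A\le\Delta^2(1-s^2),\qquad B\cot\frac{p\phi}2\ge2s\Delta^2\cdot\frac{2(1-s^2)}{\pi s}=\frac4\pi\Delta^2(1-s^2).$$
Since $\frac89\cdot\frac4\pi>1$, condition (b) holds, and Lemma III.4 concludes.

*Necessity.* If $\eta\ge2/L$, take $\beta=0$ and $f_t=\frac L2\theta^2$. If $\Delta\ge\sin(\pi/p)$, choose $r=(1-\cos(\pi/p))/m$. This lies in $(0,1)$ because $1-\cos(\pi/p)\le\sin(\pi/p)\le\Delta<m$. Then $A(\pi/p)=\Delta^2-\sin^2(\pi/p)\ge0$, so Lemma III.3(a) applies. When the inequality is strict, it gives divergence, and Lemma III.3(b) applies with $N=2$. ∎

#### B.4. Proof of Theorem III.6

The classes $\mathcal C_p(\mu,L)$ grow as $\mu$ decreases, so it suffices to consider small $\mu$. In particular, $\eta\mu<2/r$.

*Part (i).* The claimed threshold is the solution of $\ell r=Q(y_\star)$. If $\ell r>Q(y_\star)$, then $A(\pi/p)>0$ for small $\mu$ by (4), and Lemma III.3(a) applies.

If $\ell r<Q(y_\star)$, then $A<0$ on $[\pi/p,\pi]$ by (5). For $r=1$, Lemma A.2 gives (6) with $h=0$; this also shows that $L\eta^*(p,0)=2$ for every $p$. For $r<1$, let $\mu\to0$ and $\ell r\uparrow Q(y_\star)$. Using $y_\star\le\pi^2/(4p^2)$,
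$$\Lambda\to\frac{pr\,Q(y_\star)}{(1-r^2)y_\star}\ge pr\Big(1+\frac{4p^2r^2}{\pi^2}\Big)\ge\frac43\Big(1+\frac{64}{9\pi^2}\Big)>\frac94.$$
So Lemmas A.2(a) and III.4 apply to all step-sizes sufficiently close to the threshold from below.

*Lower bounds in (ii).* Theorem III.5 gives $L\eta^*\ge2\sin(\pi/p)$ for $p\ge2$. For the asymptotic bound, let $pr$ be small and $\ell\le4/p$. By (5), $A\ge0$ forces $y\le4r/p$, while $y_\star\ge1/p^2$. Hence $A<0$ on $[\pi/p,\pi]$. Wherever $A>0$, we also have $(p\phi)^2=\mathcal O(pr)$ and $\vartheta=1-\mathcal O(pr)$. At such frequencies,
$$A\le\Delta\ell,\qquad\vartheta B\cot\frac{p\phi}2\ge\Delta\cdot\frac4p(1-Cpr)$$
for an absolute constant $C$. So Lemma A.2(b) applies whenever $\ell<\frac4p(1-Cpr)$.

*A covering argument.* Fix $\ell$. For $N\ge2$ put
$$x=\frac\pi N,\qquad y_N=\sin^2\frac xp,\qquad v=\frac{\sin(2x/p)}\ell,\qquad D_N=1-v^2-2v\cot x.$$
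At $\phi=2\pi/(Np)$, equation (3) gives
$$A_0-B_0\cot x=\ell^2\Big[D_N-\Big(\frac{2y_N}{\ell r}-1\Big)^2\Big].\tag{10}$$
By (4), the left side is affine in $\ell$ and negative at $\ell=0$. If it is nonnegative at $\ell$, it is positive at every larger value, where Lemma III.3(b) applies for small $\mu$. Therefore $L\eta^*\le2\ell$ whenever $D_N\ge0$ and
$$\frac1r\in I_N:=\frac\ell{2y_N}\Big[1-\sqrt{D_N},\ 1+\sqrt{D_N}\Big].$$
The intervals $I_N$ do not depend on $r$, and their centers increase to infinity.

Suppose that $D_N\ge1/N^2$ for all $N\ge2$. Since $y_N/y_{N+1}\le(N+1)^2/N^2$,
$$\frac{1+1/N}{y_N}\ge\frac{1-1/(N+1)}{y_{N+1}}.$$
So consecutive intervals meet, and together they cover the half-line starting at any point of $I_2$.

*Part (iii).* Take $\ell=\max\{1,4/p\}$. Then $v\le\sin(x/2)$, by monotonicity of the sine if $p\ge4$ and by its concavity if $p\le4$. With $c=\cos(x/2)$,
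$$D_N\ge c^2-\frac{2c^2-1}c=(1-c)^2+\frac1c-1\ge\frac{x^2}8>\frac1{N^2}.$$
At $r=1$ we have $A_0(\pi/p)=4y_\star(\ell-1)\ge0$, so $1\in I_2$. The covering gives $L\eta^*\le\max\{2,8/p\}$ for every $\beta$. The value $2$ is attained at $\beta=0$. The lower bound in (ii) gives $\liminf_{\beta\to1}L\eta^*\ge8/p$.

*Upper bounds in (ii).* Take $\ell=4k/p$ with $k\ge1$. Then $v\le x/(2k)$, and (7) gives
$$D_N\ge1-\frac1k+\Big(\frac1{3k}-\frac1{4k^2}\Big)x^2+\frac{x^4}{45k}\ \ge\ 1-\frac1k.\tag{11}$$

For $k=81/80$, this yields $D_N-1/N^2\ge\frac1{81}-0.016x^2+0.021x^4$, which is positive because its discriminant in $x^2$ is negative. For $p\ge2$ and $r=4/(3p)$, we have
$$Q(y_\star)\le\frac{16/9+\pi^2/4}{p^2}<\frac{5.4}{p^2}=\ell r,$$
so $3p/4\in I_2$. The covering gives $L\eta^*\le8.1/p$ whenever $pr\le4/3$.

Finally, let $pr$ be small and $k\in[1,2]$, and take $N$ nearest to $\pi/\sqrt{2kpr}$. Then $2y_N/(\ell r)=1+\mathcal O(\sqrt{pr})$, uniformly in $k$ and $p$. By (11), expression (10) is positive for $k=1+Cpr$ with a large absolute constant $C$. Hence $L\eta^*\le\frac8p(1+Cpr)$.

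When $pr\le4/3$ is bounded away from zero, the asymptotic statement follows from $0\le pL\eta^*\le8.1$, where the case $p=1$ is covered by (iii). ∎
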